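# The Optimal Interpolation Rate of Cubic Spline Smoothing Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic spline smoothing compensation (CSSC) turns the output of an ODE-RNN into a smooth interpolant by adding a piecewise cubic. Its error bound suggests that a good network can beat the fourth-order accuracy of cubic splines. We determine by how much, for noiseless signals with $p\ge5$ bounded derivatives and worst-case error measured away from the endpoints. For a fixed network with bounded states, a Lipschitz cell, and a smooth ODE and readout, the optimal rate is $\tau^p\log^{p-4}(1/\tau)$, where $\tau$ is the largest sampling gap. The lower bound holds on uniform meshes at every width, and one explicit network of width $13p+2$ matches it on arbitrary meshes. We also find the optimal order, up to logarithms and on meshes of bounded ratio, when the hidden state must depend stably on the samples. It is $4$ for contractive cells, and about $2\sqrt p$ for large $p$ when the sensitivity to each sample is bounded.

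## 1 Introduction

An ODE-RNN (Rubanova et al., 2019) evolves a hidden state by a differential equation and updates it with a recurrent cell whenever a sample arrives. The updates make its output $o$ discontinuous. Shi et al. (2020) remove the jumps with CSSC, which adds a piecewise cubic so that the result $\hat o$ is a $C^2$ interpolant of the signal $x$. Under compatible end conditions, their bound reads

$$\|x-\hat o\|_\infty\le \tfrac5{384}\,\|(x-o)^{(4)}\|_\infty\,\tau^4. \tag{1}$$

Any advantage over the ordinary spline must come from the factor $\|(x-o)^{(4)}\|_\infty$, which their analysis does not estimate.

Making this factor small is a constrained task. The compensation sees the whole sequence, but its fourth derivative vanishes between samples. The network must therefore produce $x^{(4)}$ from past samples alone. A difference quotient would do so by dividing by $\tau^4$. A fixed cell, however, amplifies by only a constant factor per sample, and its information ages while it is being amplified.

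We show that this delay determines the accuracy of CSSC. Consider signals with $p\ge5$ bounded derivatives, and networks with bounded states and a fixed smoothness bound on the ODE and readout. If the cell has a sufficiently large Lipschitz budget $L$, the optimal interior error for small $\tau$ is of order

$$\tau^p\Big(1+\frac{\log(1/\tau)}{\log L}\Big)^{p-4}.$$

Thus Eq. (1) can be improved to any order on sufficiently smooth signals. Yet no fixed network reaches the rate $\tau^p$ of classical polynomial interpolation.

The upper bound comes from the *ring network*, whose cell uses only additions, multiplications and ReLUs. It is not told $\tau$, and it needs no restriction on the ratios of the gaps. A variant of it, with a matching lower bound, gives the optimal order for stable networks on meshes of bounded ratio.

## 2 Related Work

The constant in Eq. (1) comes from Hall & Meyer (1976). The best rate of recovery from samples by an unrestricted method is $\tau^p$ (Micchelli et al., 1976). Our lower bounds are larger because they account for the architecture.

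For continuous-time sequence models, Tan et al. (2023) and Bleistein & Guilloux (2024) bound approximation and sampling errors from above. Gusev et al. (2026) prove minimax bounds for neural controlled differential equations, which come from the information missing between samples. Miller & Hardt (2019) and Wang et al. (2024) show that stability limits the memory of recurrent models. To our knowledge, no earlier work determines the order of accuracy attainable by CSSC.

Two other lines of work are closest to ours. Abadie et al. (2026) approximate a function by running one fixed RNN for longer, and prove that the running time is necessary. Their input is a single static number, whereas ours keeps changing during the computation. Stechkin (1967) studied the approximation of differentiation by bounded operators, and Seeber & Haimovich (2026) give optimal causal differentiators under bounded noise. Our lower bounds adapt the standard test of that subject: a signal that is small while one of its derivatives is large.

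Our construction borrows several classical devices:

- Derivatives are estimated by local least squares (Savitzky & Golay, 1964).
- A least-squares fit is an average of interpolants, by an identity of Jacobi (see Ben-Tal & Teboulle, 1990).
- Division is replaced by repeatedly scaling numerator and denominator (Goldschmidt, 1964).
- Restarts come from three units that inhibit one another in a cycle, as in ring oscillators and the repressilator (Elowitz & Leibler, 2000).
- Partly triggered switches are made harmless, an aim shared with metastability-containing circuits (Friedrichs et al., 2018).

## 3 Methods

We define the problem (Sec. 3.1) and recall CSSC (Sec. 3.2). We then construct the ring network (Sec. 3.3), state the matching error bounds (Sec. 3.4), and extend them to stable networks (Sec. 3.5).

### 3.1 Problem Definition

Fix an integer $p\ge5$. Let $\mathcal X^p$ be the set of scalar signals $x\in C^{p-1}[0,1]$ such that $\|x^{(i)}\|_\infty\le1$ for $0\le i<p$ and $x^{(p-1)}$ is 1-Lipschitz.

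The samples $x_k=x(t_k)$ are taken on a mesh $\Pi:0=t_0<\dots<t_n=1$. Write $\delta_k=t_k-t_{k-1}$, $\delta_0=0$ and $\tau=\max_k\delta_k$. The mesh has *ratio at most $\rho$* if $\delta_k\ge\tau/\rho$ for all $k\ge1$. The uniform mesh with $\tau=1/n$ is denoted by $\Pi_n$. We study

$$E(\Pi)=\sup_{x\in\mathcal X^p}\ \sup_{1/4\le t\le3/4}|x(t)-\hat o(t)|.$$

For vectors, $|\cdot|$ is the maximum norm.

### 3.2 Background of CSSC

A network of width $m$ starts from a fixed state $h(t_0^-)\in\mathbb R^m$ and follows

$$h(t_k)=\Phi(h(t_k^-),x_k),\qquad \dot h=f(h)\ \text{ on }(t_k,t_{k+1}),\qquad o=g(h).$$

We call the update at $t_k$ *step $k$*. Between samples, $o^{(j)}=G_j(h)$, where $G_0=g$ and $G_{j+1}=\nabla G_j\cdot f$.

CSSC outputs $\hat o=o+c$, where $c$ is a polynomial of degree at most three on each mesh interval. It is determined by the conditions $\hat o\in C^2[0,1]$, $\hat o(t_k)=x_k$ and $\hat o''(0)=\hat o''(1)=0$.

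These end conditions are one reason to measure the error in the interior. Eq. (1) needs $x''(0)=x''(1)=0$, a hypothesis missing from Theorem 2 of Shi et al. For $x=t^2/2$ and $o=0$, its right side vanishes and its left side does not. We do not use Eq. (1) below.

**Regular networks.** A network is *$(L,K)$-regular*, with $L\ge2$ and $K\ge1$, if $f$ and $g$ are $C^\infty$ and there is a compact box $\mathcal H\subset\mathbb R^m$ such that:

1. All hidden states, including left limits, lie in $\mathcal H$ for all meshes and all $x\in\mathcal X^p$.
2. $|\Phi(h,\xi)-\Phi(h',\xi')|\le L(|h-h'|+|\xi-\xi'|)$ on $\mathcal H\times[-1,1]$.
3. The maps $f,G_4,\dots,G_{p-1}$ are $K$-Lipschitz on $\mathcal H$.

A network is *regular* if this holds for some $L$ and $K$. Every GRU cell combined with tanh MLPs $f$ and $g$ is regular. Indeed, all its maps are smooth and $|h|\le\max(1,|h(t_0^-)|)+\sup|f|$.

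### 3.3 The Ring Network

We identify a polynomial of degree less than $p$ with its coefficient vector, and write $v(t)=(1,t,\dots,t^{p-1})^\top$. The hidden state consists of:

- two clocks $t$ and $\delta$;
- an output polynomial $Q\in\mathbb R^p$;
- three units indexed by $i\in\mathbb Z/3$, each holding a $p\times p$ Hankel matrix $A_i$, vectors $B_i,U_i\in\mathbb R^p$, and a scalar *mass* $u_i$.

A Hankel matrix has $2p-1$ free entries, so the width is $13p+2$. Initially $u_0=1$ and all other coordinates are zero. Between samples, $\dot t=\dot\delta=1$ and nothing else moves. The readout is $o=Q(t)$.

Fix an integer gain $\Lambda\ge2$ and put

$$\phi(u)=\mathrm{ReLU}(3-4u)-\mathrm{ReLU}(2-4u),\qquad \lambda(u)=\sum_{r=0}^{\Lambda-1}(1-u)^r.$$

Thus $\phi(u)=1$ for $u\le1/2$ and $\phi(u)=0$ for $u\ge3/4$. On reading $x_k$, the cell performs four operations in order, each for all three units.

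1. **Gate.** Set $\gamma_i=\phi(u_{i+1})$.
2. **Accumulate.** With $v=v(t)$, set
$$A_i\leftarrow\gamma_i(A_i+\delta\,vv^\top),\qquad B_i\leftarrow\gamma_i(B_i+\delta\,x_kv).$$
Then form $b_i=\det A_i$ and $a_i=\operatorname{adj}(A_i)B_i$.
3. **Amplify.** Set
$$(u_i,U_i)\leftarrow\gamma_i\big[\lambda(u_i)\,(u_i,U_i)+(1-u_i)^\Lambda\,(b_i,a_i)\big]. \tag{2}$$
4. **Publish.** For $i=0,1,2$ in turn, set $Q\leftarrow(1-u_i)Q+U_i$. Then reset $\delta\leftarrow0$.

The quotient $a_i/b_i$ is a least-squares fit to recent samples, but $b_i$ is too small for a Lipschitz cell to divide by. Eq. (2) instead scales numerator and denominator together until the denominator is close to one. The unit then erases its predecessor, which frees its successor to start on fresh data. A gate strictly between $0$ and $1$ only changes the weights in an average of valid fits. This is why a continuous cell suffices.

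### 3.4 Interpolation Error Bounds

**Theorem 1 (lower bound).** *There are $c_p>0$ and $n_0(p,K)$ such that every $(L,K)$-regular network, of any width, satisfies*

$$E(\Pi_n)\ge c_p\,\tau^p\Big(1+\frac{\log(1/\tau)}{\log L}\Big)^{p-4}\qquad(n\ge n_0).$$

*This remains true for any compensation of degree at most three on each mesh interval, even one chosen with full knowledge of $x$.*

**Theorem 2 (upper bound).** *There are positive constants $L_p,K_p,C_p,\tau_p$ with the following property. For every $L\ge L_p$, the ring network with a suitable gain is $(L,K_p)$-regular and satisfies*

$$E(\Pi)\le C_p\,\tau^p\Big(1+\frac{\log(1/\tau)}{\log L}\Big)^{p-4}$$

*on every mesh with $\tau\le\tau_p$.*

The proofs are in Appx. A and Appx. B. For fixed $L$, they give the exact rate $\tau^p\log^{p-4}(1/\tau)$. For fixed $K\ge K_p$, the logarithm can be removed if and only if $L$ grows at least as a positive power of $1/\tau$.

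The width of the ring network is also optimal up to a constant factor.

**Theorem 3 (width).** *A regular network of width $m\le p-5$ satisfies $E(\Pi_n)\ge c_p\tau^{p-1}$ for all $n\ge4$.*

The proof is in Appx. A.

### 3.5 Extension to Stable Networks

The ring network amplifies small changes in the data exponentially. We now ask what remains possible when this is forbidden. For $1\le q\le\infty$, call a network *$\ell^q$-stable* on a family of meshes if there is $\Gamma\ge1$ such that

$$|h^x(t_k)-h^y(t_k)|\le\Gamma\,\big\|(x_l-y_l)_{l\le k}\big\|_{\ell^q}$$

for all meshes in the family, all $k$, and all $x,y\in\mathcal X^p$. Superscripts indicate the input signal.

If a regular cell is $\theta$-Lipschitz in the hidden state, Grönwall's inequality bounds the left side by $Le^K\sum_l\theta^{k-l}|x_l-y_l|$. So contractive cells ($\theta<1$) are $\ell^\infty$-stable, and nonexpansive cells ($\theta=1$) are $\ell^1$-stable. Since $\mathcal X^p$ is convex, uniformly bounded gradients $\partial h(t_k)/\partial x_l$ also imply $\ell^1$-stability.

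Define

$$\omega(p,q)=\min_{j\in\{4,\dots,p-1\}}\Big(j+\frac{p-j}{qj+1}\Big),$$

where the fraction is zero for $q=\infty$. Let $j_*$ be the largest minimizer.

**Theorem 4 (stable networks).** *Let $1\le q\le\infty$.*

*(a) Every regular network that is $\ell^q$-stable on uniform meshes satisfies $E(\Pi_n)\ge c_0\tau^{\omega(p,q)}$ for $n\ge4$. Here $c_0>0$ depends only on $p,q,K,\Gamma$.*

*(b) There is a regular network, depending only on $p$ and $q$, such that for every $\rho$ it is $\ell^q$-stable on meshes of ratio at most $\rho$. On those meshes, for $\tau\le\tau_0(p,q,\rho)$,*

$$E(\Pi)\le C_{p,q,\rho}\,\tau^{\omega(p,q)}\log^{j_*-4}(1/\tau).$$

Part (a) is proved in Appx. A and part (b) in Appx. C. The minimum over $j$ appears because the network must supply every derivative of order at least four. For very smooth signals, the fourth is no longer the limiting one.

## 4 Comparison of Rates

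For $q=1$, the quantity being minimized is $j-1+(p+1)/(j+1)$. Hence $j_*=4$ and $\omega=(p+16)/5$ for $p\le28$. As $p\to\infty$, we have $\omega=2\sqrt{p+1}-2+o(1)$. The table lists the optimal interior errors on $\mathcal X^p$ for meshes of bounded ratio.

| Method | Optimal error |
|---|---|
| Cubic spline | $\tau^4$ |
| CSSC, regular network with contractive cell | $\tau^4$ |
| CSSC, regular $\ell^1$-stable network, $p\le28$ | $\tau^{(p+16)/5}$ |
| CSSC, regular $\ell^1$-stable network, any $p$ | $\tau^{\omega(p,1)}$, up to logarithms |
| CSSC, regular network | $\tau^p\log^{p-4}(1/\tau)$ |
| Unrestricted method (classical) | $\tau^p$ |

For example, a network with bounded sensitivity to each sample needs nine derivatives of the signal to reach order five.

## 5 Discussion

**Limitations.** The results are asymptotic and assume noiseless samples and exact arithmetic. They are worst-case statements over $\mathcal X^p$, so they do not rule out gains on narrow families of signals. We do not claim that training finds the ring network. The network in Theorem 4(b) is stable with respect to the sample values, but for finite $q$ its masses still expand. We therefore do not show that a nonexpansive cell attains $\omega(p,1)$. The lower bounds concern compensation of the output and do not cover hidden CSSC.

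**Future work.** A logarithmic gap remains in Theorem 4 when $j_*>4$. We also leave open whether part (b) holds without a bound on the mesh ratio, and whether a fixed GRU can attain Theorem 2.

## 6 Conclusion

With a fixed regular network, CSSC can approach the optimal interior rate on $\mathcal X^p$ to within a factor $\log^{p-4}(1/\tau)$, and no closer. Any gain in order over the cubic spline requires a hidden state whose sensitivity to uniform perturbations of the samples is unbounded as the mesh is refined.

## Appendix A: Proof of the Lower Bounds

Throughout this appendix the mesh is $\Pi_n$ with $n\ge4$, and $k=\lfloor n/2\rfloor$. Then $[t_k,t_{k+1}]\subset[1/4,3/4]$. For an integer $N\ge0$ with $N\tau\le1/4$, we compare the zero signal with

$$y(t)=\frac{(t-t_{k-N})_+^p}{p!}\in\mathcal X^p.$$

Put $d_l=|h^y(t_l)-h^0(t_l)|$. Causality gives $d_l=0$ for $l\le k-N$.

**Lemma 5.** *Let the network be $(L,K)$-regular and let $4\le j<p$. If*

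$$Ke^Kd_k\le\frac{(N\tau)^{p-j}}{2\,(p-j)!}, \tag{3}$$

*then every piecewise cubic compensation has $E(\Pi_n)\ge c_p\,\tau^j((N+1)\tau)^{p-j}$.*

*Proof.* Let $w=(y-\hat o^y)-(0-\hat o^0)$, so that $|w|\le2E(\Pi_n)$ on $(t_k,t_{k+1})$. Both compensations have zero $j$-th derivative there, so

$$w^{(j)}=y^{(j)}-\big(G_j(h^y)-G_j(h^0)\big).$$

By Grönwall's inequality, the bracket is at most $Ke^Kd_k$ in absolute value. On the second half of the interval, Eq. (3) therefore gives

$$w^{(j)}\ge\frac{((N+\frac12)\tau)^{p-j}}{2\,(p-j)!}.$$

Take the $j$-th forward difference of $w$ from the midpoint, with spacing $\tau/(2p)$. Its nodes lie in that second half, and it equals $(\tau/2p)^jw^{(j)}(\xi)$ for some $\xi$ between them. Its absolute value is at most $2^{j+1}E(\Pi_n)$. Since $N+\frac12\ge(N+1)/2$, the claim follows. ∎

**Proof of Theorem 1.** Regularity gives $d_l\le L(e^{K\tau}d_{l-1}+y_l)$, and hence

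$$d_k\le e^KNL^N(N\tau)^p/p!.$$

Let $z=\log(1/\tau)/\log L$ and $N=\lfloor z\rfloor$. Then $L^N\le1/\tau$ and $N\le\log_2(1/\tau)$.

For $n\ge n_0(p,K)$ we have $N\tau\le1/4$ and $Ke^{2K}N^5\tau^3\le1/2$, which implies Eq. (3) with $j=4$. Apply Lemma 5 and use $N+1\ge(1+z)/2$. ∎

**Proof of Theorem 3.** We use the antipodal argument for continuous widths (DeVore et al., 1989). For $\xi$ on the unit sphere of $\mathbb R^{p-4}$, let

$$x_\xi(t)=\beta\sum_{j=4}^{p-1}\xi_j(t-t_k)^j,$$

with $\beta=\beta(p)>0$ small enough that $x_\xi\in\mathcal X^p$.

The map $\xi\mapsto h^{x_\xi}(t_k)\in\mathbb R^m$ is continuous, and $m\le p-5$. By the Borsuk–Ulam theorem, some pair $\pm x_\xi$ produces the same state at $t_k$. The two interpolants then differ by a cubic on $(t_k,t_{k+1})$. So $E(\Pi_n)$ is at least the uniform distance from $x_\xi$ to the cubics on that interval. By rescaling and equivalence of norms, this distance is at least a constant times $\max_j|\xi_j|\tau^j$, and so at least $c_p\tau^{p-1}$. ∎

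**Proof of Theorem 4(a).** Let $j=j_*$ and $\alpha=j/(j+1/q)$. Set

$$\beta=\min\{1/4,\ 1/(2Ke^K\Gamma)\},\qquad N=\lfloor\beta\tau^{-\alpha}\rfloor.$$

Then $N\tau\le1/4$. Stability gives $d_k\le\Gamma N^{1/q}(N\tau)^p/p!$, with $d_k=0$ if $N=0$. Since $N^{j+1/q}\tau^j\le\beta$, Eq. (3) holds.

Finally, $(N+1)\tau\ge\beta\tau^{1-\alpha}$ and $1-\alpha=1/(qj+1)$. Lemma 5 gives the claim. ∎

## Appendix B: Proof of the Upper Bound

We prove three lemmas, on the spline, the least-squares fit and the ring, and then combine them. The first is a form of the classical exponential locality of cubic splines (Birkhoff & de Boor, 1964).

**Lemma 6.** *Let $x\in\mathcal X^p$. Suppose that, between samples, $|(x-o)^{(4)}|\le\eta_0$ on $[0,1]$ and $|(x-o)^{(4)}|\le\eta$ on $[1/5,4/5]$. If $\tau$ is small enough in terms of $p$, then*

$$|x-\hat o|\le\tau^4\eta/16+(1+\eta_0)\tau^{p+2}\qquad\text{on }[1/4,3/4].$$

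*Proof.* The function $e=x-\hat o$ is $C^2$ and vanishes at the samples, and $e^{(4)}=(x-o)^{(4)}$ between them. Put $M_l=e''(t_l)$. For $0<l<n$, let $\eta^{(l)}$ be the supremum of $|e^{(4)}|$ on the two intervals adjacent to $t_l$. On each of them, $e''$ differs from its linear interpolant by at most $\tau^2\eta^{(l)}/8$.

Let $H_l$ be the piecewise linear hat function at $t_l$. Integration by parts gives $\int e''H_l=0$. Consequently,

$$\Big|\frac{\delta_lM_{l-1}+\delta_{l+1}M_{l+1}}{\delta_l+\delta_{l+1}}+2M_l\Big|\le\frac38\tau^2\eta^{(l)},$$

and so

$$|M_l|\le\tfrac12\max(|M_{l-1}|,|M_{l+1}|)+\tfrac3{16}\tau^2\eta^{(l)}. \tag{4}$$

The end conditions give $|M_0|,|M_n|\le1$. Considering an index that maximizes $|M_l|$, we obtain $\max_l|M_l|\le1+\eta_0$.

Let $t\in[t_k,t_{k+1}]\cap[1/4,3/4]$ and $r=\lceil p\log_2(1/\tau)\rceil$. For small $\tau$ we have $(r+1)\tau\le1/20$, so $[t_{k-r},t_{k+1+r}]\subset[1/5,4/5]$. Applying Eq. (4) $r$ times gives

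$$\max(|M_k|,|M_{k+1}|)\le2^{-r}(1+\eta_0)+\tfrac38\tau^2\eta.$$

Hence $|e''|\le\tau^p(1+\eta_0)+\tau^2\eta/2$ on $[t_k,t_{k+1}]$. Since $e$ vanishes at both ends, $|e(t)|$ is at most $\tau^2/8$ times this bound. ∎

For a set $S$ of $p$ sample indices, let $P_S$ be the polynomial of degree less than $p$ that interpolates $x$ at those samples. Let $V_S$ be their Vandermonde determinant.

**Lemma 7.** *Let $x\in\mathcal X^p$ and $0\le w_l\le\delta_l$. Put $A=\sum_lw_lv(t_l)v(t_l)^\top$, $B=\sum_lw_lx_lv(t_l)$ and $w_S=\prod_{l\in S}w_l$. Then*

$$\det A=\sum_Sw_SV_S^2\in[0,1],\qquad \operatorname{adj}(A)B=\sum_Sw_SV_S^2P_S. \tag{5}$$

*Suppose that $\det A>0$ and that an interval $J\subset[0,1]$ contains every $t_l$ with $w_l>0$. Then $P=A^{-1}B$ satisfies*

$$|(x-P)^{(i)}|\le|J|^{p-i}\quad\text{on }J,\qquad0\le i<p. \tag{6}$$

*In particular, $|P^{(i)}|\le2$ on $[0,1]$, and the coefficients of $P$ lie in $[-2,2]$.*

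*Proof.* Eq. (5) is Jacobi's identity. Write $A=X^\top\operatorname{diag}(w)X$, where $X$ has rows $v(t_l)^\top$. The Cauchy–Binet formula gives the expression for $\det A$. The diagonal entries of $A$ are at most $\sum_l\delta_l=1$, so Hadamard's inequality gives $\det A\le1$.

Let $X^{[i]}$ be $X$ with column $i$ replaced by the sample values. By Cramer's rule, entry $i$ of $\operatorname{adj}(A)B$ is $\det(X^\top\operatorname{diag}(w)X^{[i]})$. Cauchy–Binet, followed by Cramer's rule for each $S$, gives the second expression.

Thus $P$ is a convex combination of polynomials $P_S$ with nodes in $J$. By Rolle's theorem, each $(x-P_S)^{(i)}$ with $i<p$ has a zero in $J$. The last of these derivatives is 1-Lipschitz. Integrating successively proves Eq. (6) for $P_S$, and hence for $P$. The final assertions follow by taking $J=[0,1]$. ∎

The next lemma concerns operations 1, 3 and 4 alone. It allows arbitrary inputs $b_{i,k}\in[0,1]$ and $a_{i,k}=b_{i,k}P_{i,k}$ at step $k$. When $b_{i,k}>0$, we call $P_{i,k}$ a *fit injected at time $t_k$*.

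**Lemma 8.** *(a) The masses stay in $[0,1]$. The polynomial $Q$ is always a convex combination of the zero polynomial and injected fits, and $U_i$ is $u_i$ times such a combination. The masses and all weights depend only on the numbers $b_{i,k}$.*

*(b) Let $t_*,D\ge0$ and $0<\epsilon<1$. Assume that $b_{i,k}\ge\epsilon$ whenever $\gamma_i=1$ at all steps $l,\dots,k$, with $t_l\ge t_*$ and $t_k\ge t_l+D$. Put*

$$R=\Big\lceil\frac{\log(1/\epsilon)}{\log\Lambda}\Big\rceil,\qquad W=4\big(D+(R+4)\tau\big).$$

*Then each gate vanishes at some step in every closed interval of length $W$ contained in $[t_*,1]$. Moreover, after a step $k$ with $t_k\ge t_*+2W$, the fits injected during $[t_k-2W,t_k]$ have total weight at least $1-\epsilon$ in $Q$.*

*Proof.* (a) Since $u\lambda(u)=1-(1-u)^\Lambda$, the masses follow

$$u_i\leftarrow\gamma_i\big[1-(1-u_i)^\Lambda(1-b_i)\big]\in[0,1]. \tag{7}$$

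By Eq. (2), the pair $(u_i,U_i)$ is a nonnegative combination of its initial value and the pairs $(b_{i,l},a_{i,l})$. A step with $\gamma_i=0$ erases every term up to and including that step. This proves the statement about $U_i$. Each update $Q\leftarrow(1-u_i)Q+U_i$ is then a convex combination.

(b) *The cycle.* Call a mass *full* if it is at least $1-2^{-\Lambda}$, and let $F$ stand for any full mass. Then $F\ge3/4$ and $\phi(F)=0$. The bracket in Eq. (7) is full whenever $u_i\ge1/2$. Listing the units in the order $(i,i+1,i+2)$, we obtain three types of step.

| Type | Masses before | Gates | Masses after |
|---|---|---|---|
| I | $(F,s,0)$, $s\le1/2$ | $(1,1,0)$ | $(F,s',0)$, $1-s'=(1-s)^\Lambda(1-b_{i+1})$ |
| II | $(F,s,0)$, $s>1/2$ | $(\phi(s),1,0)$ | $(r,F,0)$, $r\in[0,1]$ |
| III | $(r,F,0)$ | $(0,1,\phi(r))$ | $(0,F,s')$, $s'\in[0,1]$ |

A *stage $i$* consists of zero or more steps of type I, then one of type II, then one of type III. Its last step has $\gamma_i=0$ and leaves the masses in the starting configuration of stage $i+1$. The initial masses start stage $0$. So the whole run is a succession of stages.

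*The length of a stage.* Put $T=W/4$, and let step $l$ belong to stage $i$, with $t_*\le t_l\le1-T$. We claim that the next stage begins by time $t_l+T$.

Let $k'$ be the first step with $t_{k'}\ge t_l+D$. Then $t_{k'}\le t_l+D+\tau$, so step $k'+R+3$ exists and occurs by time $t_l+T$. If one of the steps $l,\dots,k'+R$ is not of type I, the claim follows at once.

Otherwise $\gamma_{i+1}=1$ at all these steps. The hypothesis gives $1-s\le1-\epsilon$ after step $k'$. After $R$ more steps,

$$1-s\le(1-\epsilon)^{\Lambda^R}\le e^{-1}<1/2.$$

The next two steps are then of types II and III, and step $k'+R+3$ begins a new stage. This proves the claim.

An interval of length $4T$ in $[t_*,1]$ contains a step in its first quarter. Applying the claim three times shows that it contains the last steps of three consecutive stages. Hence all three gates vanish in it.

*The output.* Steps $k-R+1,\dots,k$ occur in $[t_k-W,t_k]$. At each of them, every unit has been erased within the preceding time $W$. So the units contain only fits injected during $[t_k-2W,t_k]$.

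After every step some mass is full, so publishing multiplies the weight of the previous $Q$ by at most $2^{-\Lambda}$. The value of $Q$ before these $R$ steps therefore retains weight at most $2^{-\Lambda R}\le\Lambda^{-R}\le\epsilon$. ∎

**Proof of Theorem 2.**

*Regularity.* After step $k$, the pair $(A_i,B_i)$ has the form in Lemma 7, with

$$w_l=\delta_l\prod_{r=l}^k\gamma_{i,r}\qquad(l\le k), \tag{8}$$

where $\gamma_{i,r}$ is gate $i$ at step $r$. By Eq. (5), $b_i\in[0,1]$, and $a_i=0$ when $b_i=0$. So Lemma 8(a) applies. It follows that $t$, $\delta$, the masses and the entries of $A_i$ lie in $[0,1]$, and all other coordinates lie in $[-2,2]$. This box, $f$ and $g$ do not depend on $\Lambda$, which gives $K_p$.

The cell is a circuit whose size depends only on $p$. It uses additions, multiplications, ReLUs, and the functions $\lambda(u)$ and $(1-u)^\Lambda$ of the incoming masses. On $[0,1]$, these two functions and their derivatives are bounded by $\Lambda^2$. The cell's Lipschitz constant on the box is therefore at most $\Lambda^{\mu}$ for some integer $\mu=\mu(p)\ge1$.

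Set $L_p=2^\mu$, and let $\Lambda$ be the largest integer with $\Lambda^\mu\le L$. Then $\Lambda\ge2$ and $\log L\le2\mu\log\Lambda$.

*The determinant.* We verify the hypothesis of Lemma 8(b) with

$$t_*=0,\qquad D=3p\tau,\qquad\epsilon=\tau^{p^2}.$$

If $\gamma_i=1$ at steps $l,\dots,k$, then $w_r=\delta_r$ for $l\le r\le k$. If also $t_k\ge t_l+D$, then $(t_l,t_k]$ contains the $p$ intervals

$$J_\nu=\big(t_l+3\nu\tau,\ t_l+(3\nu+2)\tau\big],\qquad0\le\nu<p.$$

Each sum $\sum_{t_r\in J_\nu}\delta_r$ telescopes and is at least $\tau$. Points in different intervals are at least $\tau$ apart. Keeping in Eq. (5) only the sets $S$ with one point in each interval, we get

$$\det A_i\ge\tau^p\,\tau^{p(p-1)}=\epsilon.$$

Lemma 8(b) therefore applies, with

$$W\le C_p\,\tau\Big(1+\frac{\log(1/\tau)}{\log L}\Big).$$

*The error.* Eq. (6) with $J=[0,1]$ and Lemma 8(a) give $|(x-o)^{(4)}|\le1$ on every mesh interval.

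Now let $t_k\ge3W$, and consider a fit injected at a time $t_l\in[t_k-2W,t_k]$. The gate of its unit vanished during $[t_l-W,t_l]$. By Eq. (8), the fit uses only samples in $[t_k-3W,t_k]$. Eq. (6) with $J=[t_k-3W,t_{k+1}]$ and Lemma 8(b) give

$$|(x-o)^{(4)}|\le(3W+\tau)^{p-4}+\epsilon\qquad\text{on }(t_k,t_{k+1}).$$

For $\tau\le\tau_p$, uniformly in $L$, these intervals include all those meeting $[1/5,4/5]$. Lemma 6 completes the proof. ∎

## Appendix C: Proof of Theorem 4(b)

For $q=\infty$, take a constant hidden state and $o=0$, and apply Lemma 6. Assume from now on that $q<\infty$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,q,\rho$.

**Construction.** We estimate each derivative on its own time scale. For $4\le j<p$, let $\alpha_j=qj/(qj+1)$. Keep a register $\kappa^{[j]}$ that starts at $1$ and is updated at the end of each step by

$$\kappa\leftarrow\kappa\,(1+\kappa^{1/\alpha_j})^{-\alpha_j}.$$

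This map is 1-Lipschitz on $[0,1]$, and the register equals $(k+1)^{-\alpha_j}$ during step $k$. Replace the accumulators of Sec. 3.3 by one pair for each $j$, initially zero:

$$A^{[j]}\leftarrow(1-\kappa^{[j]})A^{[j]}+\delta\,vv^\top,\qquad B^{[j]}\leftarrow(1-\kappa^{[j]})B^{[j]}+\delta\,x_kv.$$

When all these matrices are invertible, let $\zeta_{j,k}$ be the $j$-th derivative at $t_k$ of the polynomial $(A^{[j]})^{-1}B^{[j]}$. Define

$$Y_k(t)=\sum_{j=4}^{p-1}\zeta_{j,k}\frac{(t-t_k)^j}{j!},\qquad b_k=(t_k-\tfrac18)_+\prod_{j=4}^{p-1}\det A^{[j]},\qquad a_k=b_kY_k.$$

Written with adjugates, $a_k$ is $(t_k-\frac18)_+$ times a polynomial in the registers. This expression also defines $a_k$ in the singular case, where it vanishes by Eq. (5). Feed $(b_k,a_k)$ to all three units, and keep operations 1, 3 and 4 with $\Lambda=2$.

On every mesh, Lemma 7 gives $b_k\in[0,1]$ and $|\zeta_{j,k}|\le2$. With Lemma 8(a), this bounds all registers, so the network is regular.

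**The estimates $\zeta_{j,k}$.** Let the mesh have ratio at most $\rho$, and let $\tau$ be small. Fix $j$ and a step $k$ with $t_k\ge1/8$. Then $1/(8\tau)\le k\le\rho/\tau$, so

$$N:=(k+1)^{\alpha_j}\asymp\tau^{-\alpha_j},\qquad 2p\le N\le k/2.$$

Sample $l$ has weight $w_l=\delta_l\prod_{r=l+1}^k(1-(r+1)^{-\alpha_j})$. With $s_l=(k-l)/N$, we have

$$w_l\le\tau e^{-s_l}\quad\text{for all }l\le k,\qquad w_l\ge\frac\tau\rho\Big(1-\frac2N\Big)^N\ge\frac{\tau}{16\rho}\quad\text{if }s_l\le1.$$

Rescale time by $z_l=(t_l-t_k)/(N\tau)$, so that $|z_l|\le s_l$. Let $\tilde A=\sum_lw_lv(z_l)v(z_l)^\top$.

Put $\nu=\lfloor N/p\rfloor$ and split the last $p\nu$ indices into residue classes modulo $\nu$. Each class gives $p$ points of $[-1,0]$ separated by at least $1/(2p\rho)$. By Lagrange's formula, its Vandermonde matrix has a bounded inverse. Summing over the $\nu$ classes gives

$$\lambda_{\min}(\tilde A)\gtrsim N\tau. \tag{9}$$

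A least-squares fit does not depend on the polynomial basis. Computing it in the variable $z$ and using Eq. (9), we find $\zeta_{j,k}=\sum_l\sigma_lx_l$. The coefficients depend only on the mesh and satisfy

$$|\sigma_l|\lesssim(N\tau)^{-j}N^{-1}e^{-s_l}(1+s_l)^{p-1}. \tag{10}$$

Let $q'$ be the conjugate exponent of $q$. Since $\alpha_j(j+1/q)=j$, Eq. (10) yields

$$\|\sigma\|_{\ell^{q'}}\lesssim(N\tau)^{-j}N^{-1/q}\asymp1. \tag{11}$$

The fit reproduces the Taylor polynomial of $x$ of degree $p-1$ at $t_k$, whose remainder at $t_l$ is at most $(N\tau s_l)^p$. So Eq. (10) also yields

$$|\zeta_{j,k}-x^{(j)}(t_k)|\lesssim(N\tau)^{p-j}\asymp\tau^{(p-j)/(qj+1)}. \tag{12}$$

**Stability.** The clocks, the masses, $\kappa^{[j]}$ and $A^{[j]}$ do not depend on the sample values. Each entry of $B^{[j]}$ is a linear function of the samples whose coefficients have $\ell^1$-norm at most one.

By Lemma 8(a), $U_i$ and $Q$ are nonnegative combinations of the $Y_l$ with $t_l>1/8$. The weights sum to at most one and do not depend on the sample values. Eq. (11) and Hölder's inequality now prove $\ell^q$-stability for $\tau\le\tau_0(p,q,\rho)$.

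The remaining meshes have at most $\rho/\tau_0$ intervals. On them, stability follows by iterating the Lipschitz bounds a bounded number of times.

**Error.** A translation of the monomial basis has determinant one. By Eq. (9), for $t_k\ge1/8$ and small $\tau$,

$$\det A^{[j]}=(N\tau)^{p(p-1)}\det\tilde A\gtrsim(N\tau)^{p^2}.$$

Since $N\to\infty$ as $\tau\to0$, this determinant is eventually at least $\tau^{p^2}$. Thus $b_k\ge\tau^{p^3}$ once $t_k\ge1/8+\tau$. Lemma 8(b) applies with $t_*=1/8+\tau$, $D=0$ and $\epsilon=\tau^{p^3}$, and gives $W\lesssim\tau\log(1/\tau)$.

Let $(t_k,t_{k+1})$ meet $[1/5,4/5]$. For small $\tau$ we then have $t_k\ge t_*+2W$. For $t$ in this interval and $t_l\in[t_k-2W,t_k]$, Taylor's theorem and Eq. (12) give

$$|(x-Y_l)^{(4)}(t)|\lesssim\sum_{j=4}^{p-1}\tau^{(p-j)/(qj+1)}W^{j-4}+W^{p-4}.$$

The other terms of $Q$ have total weight at most $\epsilon$. All terms have uniformly bounded fourth derivatives on $[0,1]$. Lemma 6 therefore gives

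$$E(\Pi)\lesssim\sum_{j=4}^{p-1}\tau^{\,j+(p-j)/(qj+1)}\log^{j-4}(1/\tau)+\tau^p\log^{p-4}(1/\tau).$$

Since $\omega(p,q)<p$, the term $j=j_*$ dominates. ∎
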